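# Symmetric-NMF under Simplicial Constraint Limits Its Own Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric nonnegative matrix factorization under a simplicial constraint turns an affinity matrix into a probabilistic clustering with at most $k$ clusters. We ask how many clusters it uses when $k$ is arbitrarily large. For the Gaussian kernel $\alpha\exp(-\|\mathbf x-\mathbf y\|^2)$ on a bounded region, the answer changes at $\alpha=1$, the normalization used in practice. If $\alpha>1$, every global minimizer has a bounded number of nonzero columns, independent of $k$ and of the sample size. If $\alpha=1$, this is false already in the plane, but every local minimizer still places almost all of its mass on boundedly many clusters. If $\alpha<1$, both statements fail. We also show that approximate KKT points, such as those returned by the Frank-Wolfe algorithm, have boundedly many confident clusters. The bounds extend to all kernels with constant diagonal in terms of covering numbers, and they need no penalty and no generative model.

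## 1 INTRODUCTION

Symmetric nonnegative matrix factorization (SymNMF) clusters $n$ instances by approximating their affinity matrix $P$ with $WW^T$, where $W\ge0$. If each row of $W$ sums to one, it can be read as a distribution over clusters (Arora et al., 2013; Zhao et al., 2015). Zhao and Gordon (2017) call the resulting problem simplicial SymNMF (SSymNMF):

$$
\min_W\ f(W)=\tfrac14\|P-WW^T\|_F^2\quad\text{subject to}\quad W\in\mathbb R_+^{n\times k},\ \ W\mathbf 1_k=\mathbf 1_n, \tag{1}
$$

where $P$ is nonnegative and positive semidefinite. They solve it with a Frank-Wolfe (FW) algorithm that needs no tuning. The number $k$ must still be supplied, and their experiments take it from the class labels.

In this paper we ask what happens if $k$ is simply made very large. Our running example is

$$
P_{ij}=\alpha\exp(-\|\mathbf x_i-\mathbf x_j\|^2),\qquad \mathbf x_i\in\mathbb R^d, \tag{2}
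$$

which Zhao and Gordon use with $\alpha=1$. For distinct instances this matrix has full rank, so one might expect additional columns to keep improving the fit. Without the simplicial constraint the number of columns used does grow with $n$ (Sec. 4). We show that the constraint alone can stop this growth.

Previous approaches remove surplus columns with an explicit penalty, such as a group penalty in a Kullback–Leibler version of (1) (Duan, 2019) or a column-counting penalty in NMF (He and Gu, 2026). Surplus clusters have also been observed to stay empty in experiments on consensus clustering (Rota Bulò et al., 2010). We know of no bound for (1) that is independent of $n$ and $k$. The closest theorems concern other models. Polyanskiy and Wu (2020) show that the nonparametric maximum likelihood estimator of a sub-Gaussian univariate Gaussian mixture has $O(\log n)$ atoms with high probability. Pieper and Petrosyan (2020) show that a concave penalty forces locally optimal shallow networks to have finite width. Merging similar components, which drives the latter result and also appears in kernel clustering (Khot and Naor, 2009), is one of our tools too.

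**Contributions**. Let the data in (2) lie in a fixed ball of $\mathbb R^d$, $d\ge2$, and let $\varepsilon>0$ be small. We determine which of the following quantities are bounded uniformly over the data, $n$ and $k$. "Bounded" means bounded for every ball, and "unbounded" means unbounded for some ball.

| | $\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| Clusters needed to hold a $1-\varepsilon$ fraction of the mass, at local or global minimizers | unbounded | **bounded** | **bounded** |
| Nonzero columns of global minimizers | unbounded | unbounded | **bounded** |
| Nonzero columns of local minimizers | unbounded | unbounded | unbounded |

For global minimizers, the bound in the first row is linear in the number of unit balls that cover the data, and this order is optimal. One explicit pooling step enforces the same bound on any feasible point without increasing the objective. For every $\alpha$, we also prove a linear bound on the number of confident clusters in the output of the FW algorithm.

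## 2 PRELIMINARY

### 2.1 COUNTING CLUSTERS

Throughout, $P$ is nonnegative and positive semidefinite with constant diagonal $\alpha>0$, so $0\le P_{ij}\le\alpha$. Norms are Euclidean or Frobenius. We write $\mathbf w_i$ for the rows of $W$, $\mathbf v_h$ for its columns, and $R=P-WW^T$ for the residual.

A *cluster* is a nonzero column. Its *size* and *confidence* are

$$
m_h=\mathbf 1^T\mathbf v_h,\qquad c_h=\|\mathbf v_h\|^2/m_h .
$$

Thus $m_h$ is the expected number of members, and $c_h$ is the average probability that a member gives to the cluster. The sizes sum to $n$. Let $\kappa_\varepsilon(W)$ be the least number of clusters whose sizes sum to at least $(1-\varepsilon)n$. In particular, $\kappa_0(W)$ is the number of clusters.

**Definition 1.** A set $A\subseteq[n]$ is a *$\delta$-cell* if $|P_{il}-P_{jl}|\le\delta$ for all $i,j\in A$ and $l\in[n]$. The covering number $N(\delta)$ is the least number of $\delta$-cells that partition $[n]$.

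Inside a $\delta$-cell we have $P_{ij}\ge\alpha-\delta$. The kernel in (2) is $\alpha$-Lipschitz in each argument, and a unit ball can be covered by $(1+2/r)^d$ balls of radius $r$. So if $B$ unit balls cover the data, then

$$
N(\delta)\le(1+4\alpha/\delta)^d\,B. \tag{3}
$$

### 2.2 OPTIMALITY CONDITIONS

We have $\nabla f(W)=-RW$. With $\lambda_i=\max_h(R\mathbf v_h)_i$, the FW-gap of (1) is

$$
g(W)=\sum_{i,h}W_{ih}\bigl(\lambda_i-(R\mathbf v_h)_i\bigr). \tag{4}
$$

Every term is nonnegative, and $W$ is a KKT point iff $g(W)=0$. The FW algorithm stops when $g(W)$ falls below a given tolerance.

Suppose $\Delta$ has zero row sums and vanishes wherever $W$ does. Then $W+t\Delta$ is feasible for small $|t|$. At a local minimizer, the coefficient of $t^2$ in $4f(W+t\Delta)$ is therefore nonnegative:

$$
\|W\Delta^T+\Delta W^T\|^2-2\langle R,\Delta\Delta^T\rangle\ge0. \tag{5}
$$

## 3 BOUNDS ON THE NUMBER OF CLUSTERS

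### 3.1 A GEOMETRIC PERSPECTIVE

Write $P_{ij}=\langle\phi_i,\phi_j\rangle$, and define the *centroid* of cluster $h$ as $\mu_h=m_h^{-1}\sum_iW_{ih}\phi_i$. We will show that centroids cannot be close. Two copies of a column $\mathbf v$ contribute as much to $WW^T$ as the single column $\sqrt2\,\mathbf v$, but they use more probability mass. Merging similar clusters therefore frees mass. When $\alpha>1$, nearby instances are always underfitted, so freed mass can always be used to lower the objective.

To make room for this operation, we allow countably many columns and unused mass:

$$
\min\ \Bigl\|P-\sum_{h\ge1}\mathbf v_h\mathbf v_h^T\Bigr\|^2\quad\text{subject to}\quad \mathbf v_h\ge0,\ \ \sum_{h\ge1}\mathbf v_h\le\mathbf 1. \tag{6}
$$

The proofs of the lemmas are in Appendix A.

**Lemma 1.** With columns sorted by size, every minimizing sequence of (6) has a subsequence that converges columnwise to a minimizer. If $\alpha\ge1$, every minimizer has the following properties.

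1. Its rows sum to one.
2. There are $\lambda_i\ge0$ with $(R\mathbf v_h)_i\le\lambda_i$, and equality holds whenever $W_{ih}>0$.
3. If rows $i$ and $j$ of $P$ are equal, then $\mathbf w_i=\mathbf w_j$.

**Theorem 1.** Let $\alpha>1$, $\eta=\min\{(\alpha-1)/2,\,1/16\}$ and $N=N(\eta)$. In every minimizer of (6), distinct clusters satisfy

$$
\|\mu_h-\mu_l\|\ge\eta/\sqrt{2N}. \tag{7}
$$

Consequently, for every $k$, every global minimizer $W$ of (1) satisfies

$$
\kappa_0(W)\le K^*:=N\!\left(\frac{\eta^2}{100N}\right)^{\lceil 50\alpha N/\eta^2\rceil},
$$

and the optimal value of (1) is the same for all $k\ge K^*$.

*Proof.* Partition $[n]$ into $N$ $\eta$-cells. Inside a cell, $R_{ij}\ge\alpha-\eta-1\ge\eta$.

Let $\mathbf u=\mathbf v_l$ and $\mathbf v=\mathbf v_h$ with $m_l\ge m_h>0$. Choose $\theta\in(0,\pi/4]$ with $\tan\theta=m_h/m_l$, and rotate the two columns:

$$
\mathbf u'=\cos\theta\,\mathbf u+\sin\theta\,\mathbf v,\qquad \mathbf e=\cos\theta\,\mathbf v-\sin\theta\,\mathbf u .
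$$

Then $\mathbf u\mathbf u^T+\mathbf v\mathbf v^T=\mathbf u'\mathbf u'^T+\mathbf e\mathbf e^T$ and $\mathbf e^TP\mathbf e=m_h^2\cos^2\theta\,\|\mu_h-\mu_l\|^2$.

Let $\mathbf v_A$ agree with $\mathbf v$ on the cell $A$ and vanish elsewhere. Replace $\mathbf u,\mathbf v$ by $\mathbf u'$ and the $N$ columns $\sqrt\eta\,\mathbf v_A$. This is feasible for (6) because $\sin\theta+\sqrt\eta<1$. The new residual is $R+\mathbf e\mathbf e^T-\eta X$, where $X=\sum_A\mathbf v_A\mathbf v_A^T$. Optimality gives

$$
0\le2\mathbf e^TR\mathbf e+\|\mathbf e\|^4-2\eta\langle R,X\rangle-2\eta\,\mathbf e^TX\mathbf e+\eta^2\|X\|^2 .
$$

Since $WW^T\succeq\mathbf e\mathbf e^T$, we have $\mathbf e^TR\mathbf e\le\mathbf e^TP\mathbf e-\|\mathbf e\|^4$. Put $Z=\sum_A(\mathbf 1^T\mathbf v_A)^2\ge m_h^2/N$. Then $\langle R,X\rangle\ge\eta Z$, and $\|X\|^2=\sum_A\|\mathbf v_A\|^4\le Z$ because all entries lie in $[0,1]$. Hence $2\mathbf e^TP\mathbf e\ge\eta^2m_h^2/N$, which proves (7).

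We count the centroids by Maurey's sampling argument (Pisier, 1981). Let $r=\eta/\sqrt{2N}$ and $s=\lceil25\alpha/r^2\rceil$. Draw $s$ independent vectors $\phi_i$ with probabilities $W_{ih}/m_h$. Their average has mean squared distance at most $\alpha/s$ from $\mu_h$, so some such average lies within $r/5$ of $\mu_h$.

Fix one representative in each cell of an optimal partition into $(r^2/50)$-cells. Since $\|\phi_i-\phi_j\|^2=2(\alpha-P_{ij})$, passing to representatives moves the average by at most $r/5$. By (7), no two centroids lie within $2r/5$ of the same point. There are thus at most $N(r^2/50)^s=K^*$ clusters.

If $k<K^*$, the bound for (1) is trivial. If $k\ge K^*$, a minimizer of (6) is feasible for (1) by Lemma 1. So every global minimizer of (1) also minimizes (6). ∎

### 3.2 A POOLING ALGORITHM

We now include $\alpha=1$. Given a feasible $W$ and $\delta>0$, let $N=N(\delta)$. Split the cells of an optimal partition into pieces of size at most $\lceil n/N\rceil\le2n/N$. This produces at most $2N$ cells. Sort the columns so that $m_1\ge\dots\ge m_k$.

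**Pooling at $j$.** Form $\mathbf u=\sum_{h\ge j}\mathbf v_h$. Replace columns $j,\dots,k$ by the restrictions $\mathbf u_A$ of $\mathbf u$ to these cells, padded with zero columns. The result is feasible if $k-j+1\ge2N$.

**Theorem 2.** Let $0<\varepsilon<1$, and let $K=(C+2)N(\delta)$, where either

1. $\alpha\ge1$, $\ \delta=\varepsilon/16$ and $C=32\alpha/\varepsilon$, or
2. $\alpha>1$, $\ \delta=(\alpha-1)/2$ and $C=\frac{4\alpha}{\alpha-1}\ln\frac1\varepsilon$.

If $W$ is feasible and $\kappa_\varepsilon(W)>K$, then one pooling step gives a feasible $W'$ with $f(W')<f(W)$ and $\kappa_0(W')\le K$. In particular, every global minimizer has $\kappa_\varepsilon\le K$.

*Proof.* Put $\eta=\alpha-1-\delta$, which may be negative, $\tau_j=\frac1n\sum_{h\ge j}m_h$ and $J=\lceil CN\rceil$. Then $J-1+2N\le K<k$ and $\tau_{J+1}>\varepsilon$. We claim that some $j\le J$ satisfies

$$
\tau_j-\tau_{j+1}<\frac{(8\eta+\tau_j)\,\tau_j}{16\alpha N}. \tag{8}
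$$

Suppose not. In case 1 we have $8\eta+\tau_j\ge\tau_j/2$, so $1/\tau_{j+1}-1/\tau_j\ge1/(32\alpha N)$ for all $j\le J$. In case 2 we have $\tau_{j+1}\le(1-\frac{\alpha-1}{4\alpha N})\tau_j$. Either recursion gives $\tau_{J+1}\le\varepsilon$, a contradiction.

Pool at such a $j$, and let $T=n\tau_j$. Note that (8) implies $8\eta+\tau_j>0$. With $S=P-\sum_{h<j}\mathbf v_h\mathbf v_h^T$, the remaining columns enter the objective through their sum of outer products $X$, and they lower $\|S\|^2$ by

$$
\Gamma(X)=2\langle S,X\rangle-\|X\|^2 .
$$

Before pooling, $\Gamma\le2\alpha\sum_{h\ge j}m_h^2\le2\alpha m_jT$.

For $i,l$ in one cell, $S_{il}\ge1+\eta-(1-u_i)(1-u_l)$. Since $u_iu_l\le(u_i+u_l)/2$, this gives

$$
2S_{il}-u_iu_l\ge2\eta+(u_i+u_l)/2 .
$$

Let $T_A=\mathbf 1^T\mathbf u_A$. After pooling,

$$
\begin{aligned}
\Gamma&\ge\sum_A\bigl(2\eta T_A^2+T_A\|\mathbf u_A\|^2\bigr)
\ge\sum_A\Bigl(2\eta T_A^2+\frac{N}{2n}T_A^3\Bigr)\\
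&\ge\Bigl(2\eta+\frac{\tau_j}4\Bigr)\sum_AT_A^2
\ge\frac{(8\eta+\tau_j)T^2}{8N}.
\end{aligned}
$$

The second and fourth steps use Cauchy–Schwarz. The third uses Chebyshev's sum inequality, $\sum_AT_A^3\ge\frac T{2N}\sum_AT_A^2$. By (8), the last expression exceeds $2\alpha m_jT$. So the objective strictly decreases, and at most $j-1+2N\le K$ clusters remain. ∎

**Remark**. The proof works with any partition into $\delta$-cells, with $N$ its number of parts. For (2) a grid suffices, so the step can be applied after any solver.

### 3.3 KKT POINTS AND LOCAL MINIMIZERS

The matrix with all entries $1/k$ is always a KKT point, so first-order conditions cannot bound $\kappa_\varepsilon$. They do bound the number of confident clusters.

We use the sunflower lemma of Erdős and Rado (1960): among more than $s!\,(p-1)^s$ distinct sets of size $s$, there are $p$ sets whose pairwise intersections all equal one set, called the *core*.

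**Theorem 3.** Let $0<a\le1$ and $q=\lceil5/a^2\rceil$. If $W$ is feasible and $g(W)\le a^4/6$, then at most $(2q)^{2q+2}N(1/q)$ clusters have confidence at least $a$.

*Proof.* For each such cluster $h$, choose a row $i(h)$ with $W_{i(h),h}\ge a$. Define

$$
\mathbf y_h=\mathbf w_{i(h)},\qquad \mathbf z_h=W^T\mathbf v_h/m_h .
$$

Both are probability vectors whose $h$th coordinate is at least $a$. Also $m_h\ge a$.

If the claim fails, more than $(q+1)!\,(2q)^{q+1}$ of these clusters have $i(h)$ in the same $(1/q)$-cell. Order them by nonincreasing $\lambda_{i(h)}$. If $h$ precedes $l$, then (4) gives

$$
(R\mathbf v_h)_{i(l)}\le\lambda_{i(l)}\le\lambda_{i(h)}\le(R\mathbf v_h)_{i(h)}+g(W)/a .
$$

Since $(R\mathbf v_h)_i=(P\mathbf v_h)_i-m_h\langle\mathbf w_i,\mathbf z_h\rangle$, it follows that

$$
\langle\mathbf y_h-\mathbf y_l,\mathbf z_h\rangle\le1/q+g(W)/a^2\le2/q. \tag{9}
$$

Encode $\mathbf y_h$ by the set of integer pairs $(r,j)$ with $r\in[k]$ and $1\le j\le q\,y_h(r)$. This set has at most $q$ elements. Pad it to size $q+1$ with elements private to $h$, and take a sunflower of $2q+1$ of these sets.

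Let $j_r$ be the number of core elements with first coordinate $r$. These elements are $(r,1),\dots,(r,j_r)$. The core has at most $q$ elements, so one of the first $q+1$ members $h$ of the sunflower has $j_h=0$.

Let $\bar{\mathbf y}$ be the average of $\mathbf y_l$ over the last $q$ members. The pair $(r,j_r+1)$ lies in at most one set of the sunflower, so $\bar y(r)\le(j_r+2)/q$. On the other hand, $y_h(r)\ge j_r/q$. Thus every coordinate of $\mathbf y_h-\bar{\mathbf y}$ is at least $-2/q$, and the $h$th is at least $a-2/q$. Therefore

$$
\langle\mathbf y_h-\bar{\mathbf y},\mathbf z_h\rangle\ge a^2-2/q\ge3/q,
$$

which contradicts (9). ∎

When $\alpha\ge1$, the second-order condition shows that the other clusters hold little mass.

**Theorem 4.** Let $\alpha\ge1$, $0<\varepsilon<1/3$, $N=N(\varepsilon/2)$ and $q=\lceil40N/\varepsilon^4\rceil$. For every $k$, every local minimizer $W$ of (1) satisfies

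$$
\kappa_{3\varepsilon}(W)\le(2q)^{2q+2}N(1/q).
$$

*Proof.* Let $a=\varepsilon^2/\sqrt{8N}$, and let $H$ be the set of clusters with $c_h<a$. By Thm. 3, it suffices to show that $\sum_{h\in H}m_h\le3\varepsilon n$.

Call row $i$ *undecided* if all its entries are at most $1-\varepsilon$. For such a row, let $\ell(i)$ index a column of least norm among those with a positive entry in row $i$. For any other row, let $\ell(i)$ index its largest entry. Let $U_h$ be the set of undecided rows with $W_{ih}>0$ and $\ell(i)\ne h$.

Fix an $(\varepsilon/2)$-cell $A$ and let $U=U_h\cap A$. Let row $i$ of $\Delta$ be $\mathbf e_h-\mathbf e_{\ell(i)}$ for $i\in U$ and zero otherwise, where $\mathbf e_h$ is a standard basis vector. For $i,j\in U$ we have $R_{ij}\ge(1-\varepsilon/2)-(1-\varepsilon)=\varepsilon/2$ and $(\Delta\Delta^T)_{ij}\ge1$. So (5) gives

$$
\frac\varepsilon2|U|^2\le2\|W\Delta^T\|^2=2\sum_{i\in U}\|\mathbf v_h-\mathbf v_{\ell(i)}\|^2\le4|U|\,\|\mathbf v_h\|^2 .
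$$

Hence $|U|\le8\|\mathbf v_h\|^2/\varepsilon$, and summing over cells gives $|U_h|\le8N\|\mathbf v_h\|^2/\varepsilon$.

The positive entries in the columns of $H$ fall into three groups.

- *Entries with $i\in U_h$.* By Cauchy–Schwarz, they sum in column $h$ to at most $\sqrt{8N/\varepsilon}\,\|\mathbf v_h\|^2\le\varepsilon m_h$.
- *Entries with $h=\ell(i)$.* There are at most $n$ of them, and their squares sum to at most $an$. So they sum to at most $\sqrt a\,n\le\varepsilon n$.
- *The remaining entries.* These lie in rows that have another entry above $1-\varepsilon$, so they sum to at most $\varepsilon n$. ∎

Substituting (3) into the four theorems gives the positive entries of our table.

**Corollary 1.** Let $P$ be given by (2), and suppose that $B$ unit balls cover the data. The following hold for all $n$ and $k$, with constants depending only on $d,\alpha,a,\varepsilon$.

1. If $g(W)\le a^4/6$, then $O(B)$ clusters have confidence at least $a$.
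2. If $\alpha\ge1$, global minimizers have $\kappa_\varepsilon=O(B)$ and local minimizers have $\kappa_\varepsilon\le(2B)^{O(B)}$.
3. If $\alpha>1$, global minimizers have $\kappa_0\le(2B)^{O(B)}$.

**Remark**. The order $B$ in part 2 is attained by all evenly spread data. Suppose every unit ball contains $O(n/B)$ instances, so that the largest eigenvalue $\Lambda$ of $P$ is $O(n/B)$. Let $k\ge N=N(1/4)$. The hard clustering into $(1/4)$-cells has $\|P\|^2-\|R\|^2\ge n^2/(2N)$. A global minimizer therefore satisfies

$$
\frac{n^2}{2N}\le\sum_h\bigl(2\Lambda\|\mathbf v_h\|^2-\|\mathbf v_h\|^4\bigr)\le\kappa_\varepsilon\Lambda^2+2\Lambda\varepsilon n .
$$

For a sufficiently small constant $\varepsilon$, this gives $\kappa_\varepsilon=\Theta(B)$.

## 4 FAILURE CASES

We now prove the negative entries of the table. In this section $P$ is given by (2).

### 4.1 BELOW THE THRESHOLD

Let $\alpha<1$, and take $n$ distinct points $x_i\in[0,(1-\sqrt\alpha)/\sqrt2]$. Define

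$$
W_{ih}=\sqrt\alpha\,e^{-x_i^2}\,(\sqrt2x_i)^h/\sqrt{h!},\qquad h=0,1,2,\dots
$$

Then $WW^T=P$, and row $i$ sums to at most $\sqrt\alpha/(1-\sqrt2x_i)\le1$. Keep the first $\lfloor k/2\rfloor$ columns and divide the missing mass evenly among the other columns. This shows that the optimal value of (1) tends to zero as $k\to\infty$. Since $P$ is positive definite, every global minimizer has $\kappa_0\ge n$ for large $k$. Without the simplicial constraint, truncating the same expansion gives this conclusion for every $\alpha$.

The mass need not concentrate either. If all instances coincide, every $W$ with identical rows of squared norm $\alpha$ is optimal. For $k>1/\alpha$, one such row is $(\beta,\frac{1-\beta}{k-1},\dots,\frac{1-\beta}{k-1})$ with $1/k\le\beta\le\sqrt\alpha$. This minimizer has $\kappa_\varepsilon=\Omega(k)$ whenever $\varepsilon<1-\sqrt\alpha$.

### 4.2 AT THE THRESHOLD

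**Theorem 5.** Let $\alpha=1$. For every $M\ge1$, every disc in $\mathbb R^2$ contains a data set, with repeated points, such that for all $k\ge M+3$ every global minimizer of (1) has exactly $M+3$ clusters.

The construction starts from four heavily repeated points, which form one large cluster and two small ones. Near their center we find $M$ points that give almost all their mass to the large cluster and are repelled by both small ones. Each of them opens a private cluster with its remaining mass.

**Lemma 2.** Partition the rows into groups and fix $s_i>0$. Suppose that $S_{ij}\ge s_is_j$ within groups, including $i=j$, and that $S_{ij}\le0$ between groups. Among nonnegative $V$ with row sums $s_i$, the norm $\|S-VV^T\|$ is minimized exactly when $V$ has one nonzero column for each group, supported on that group.

Take

$$
\mathbf y_1=(5,3),\quad \mathbf y_2=(4,-3),\quad \mathbf y_3=(-5,3),\quad \mathbf y_4=(-4,-3).
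$$

For $t>0$, let $P^0$ be the kernel matrix of the four points $\sqrt t\,\mathbf y_j$. Let $\mathbf p(\xi)\in\mathbb R^4$ list the kernel values between these points and the point $t\xi$.

**Lemma 3.** For small $t$, problem (6) for $P^0$ has a unique minimizer up to the order of columns. It has three clusters $\mathbf b,\mathbf u_+,\mathbf u_-$, and all four multipliers $\lambda_j$ are positive. Uniformly for $\|\xi\|\le5$,

$$
\begin{aligned}
\mathbf b^T(\mathbf p(\xi)-\mathbf b)&=t^2\bigl(321/4-4\|\xi\|^2\bigr)+O(t^{5/2}),\\
\mathbf u_\pm^T(\mathbf p(\xi)-\mathbf b)&=54\,t^{5/2}(\pm10\xi_1+\xi_2)+O(t^3).
\end{aligned} \tag{10}
$$

*Proof of Thm. 5.* Consider the sector $\xi=r(\sin\theta,-\cos\theta)$ with $4\le r\le5$ and $|\theta|\le1/20$. Fix a small $t$. The first expression in (10) is positive at $r=4$ and negative at $r=5$. The second is negative on the whole sector, for both signs.

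Choose $M$ distinct radial segments of the sector. Kernel values between points $t\xi$ on different segments are at most $1-\gamma$ for some $\gamma>0$. Take $\sigma\in(0,\gamma/2)$ small enough. By the intermediate value theorem, segment $i$ contains a point $\xi_i$ for which $\mathbf r_i=\mathbf p(\xi_i)-(1-\sigma)\mathbf b$ satisfies

$$
\mathbf r_i^T\mathbf b=0,\qquad \mathbf r_i^T\mathbf u_\pm<0. \tag{11}
$$

The data consist of $L$ copies of each *heavy* point $\sqrt t\,\mathbf y_j$ and one copy of each *light* point $t\xi_i$. They lie within $6\sqrt t$ of the origin, so a translate fits in the given disc. For each $L$, take any minimizer of (6), and let $L\to\infty$.

*Heavy rows.* By Lemma 1, copies have equal rows. Let $W_0$ consist of the four distinct heavy rows. Then

$$
\|R\|^2=L^2\|P^0-W_0W_0^T\|^2+2L\sum_{i\text{ light}}\|\mathbf p(\xi_i)-W_0\mathbf w_i\|^2+E,\qquad 0\le E\le M^2. \tag{12}
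$$

So $W_0$ is a minimizing sequence for the four-point problem. By Lemmas 1 and 3, after reordering, its first three columns tend to $\mathbf b,\mathbf u_+,\mathbf u_-$. These limits sum to $\mathbf 1$, so the total of its other entries tends to zero.

For a heavy row $j$, the quantity $(R\mathbf v_h)_j/L$ tends to the positive multiplier of Lemma 3 if $h=1$, and to zero uniformly over $h>3$. By Lemma 1, all columns $h>3$ vanish on the heavy rows for large $L$.

*Light rows.* Let $(\beta_1,\beta_2,\beta_3)$ be a limit point of the first three entries of light row $i$, and put

$$
\mathbf q=(\beta_1-1+\sigma)\mathbf b+\beta_2\mathbf u_++\beta_3\mathbf u_- .
$$

Comparing in (12) with the row $(1-\sigma,0,0,\dots)$ gives $\|\mathbf r_i-\mathbf q\|\le\|\mathbf r_i\|$. By (11), this forces $\beta_2=\beta_3=0$ and $\beta_1=1-\sigma$. It follows that $(R\mathbf v_2)_i/L$ and $(R\mathbf v_3)_i/L$ tend to $\mathbf r_i^T\mathbf u_\pm<0$. Since $\lambda_i\ge0$, we get $W_{i2}=W_{i3}=0$ for large $L$.

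The columns $h>3$ now form a matrix $V$ on the light rows, with row sums $s_i\to\sigma$. Given these row sums, $V$ minimizes $\|S-VV^T\|$ for $S_{ij}=P_{ij}-(1-s_i)(1-s_j)$. Here $S_{ii}\ge s_i^2$, and for $i\ne j$ the limit of $S_{ij}$ is at most $2\sigma-\gamma<0$. Lemma 2 shows that $V$ has exactly $M$ nonzero columns.

Thus, for large $L$, every minimizer of (6) has $M+3$ clusters. These minimizers are feasible for (1) when $k\ge M+3$, so they are its global minimizers. ∎

### 4.3 LOCAL MINIMIZERS ABOVE THE THRESHOLD

Let $\alpha>1$, and space $n$ points evenly on a circle of radius $r$. The rows of $P$ have a common mean $\bar p(r)$, which decreases strictly from $\bar p(0)=\alpha$. By convergence of Riemann sums, there is an $\bar r=\bar r(\alpha)$ with $\bar p(\bar r)<1$ for all large $n$. So $\bar p(r_0)=1$ for some $r_0\in(0,\bar r)$.

Take $k=n+1$ and $W=[(1-a)\mathbf 1,\ aI_n]$, with columns $\mathbf v_0,\dots,\mathbf v_n$. Then

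$$
(R\mathbf v_0)_i=(1-a)\bigl(n\bar p(r)-n(1-a)^2-a^2\bigr),\qquad (R\mathbf v_j)_i=aR_{ij}.
$$

For small $a>0$, we can choose $r$ near $r_0$ so that $(R\mathbf v_0)_i=aR_{ii}$. We also have $R_{ij}<R_{ii}$ for $j\ne i$. Hence $W$ is a KKT point with strict complementarity.

The directions in its face are $\Delta=[-\mathbf u,\ \mathrm{diag}(\mathbf u)]$. At $a=0$ and $r=r_0$, the left side of (5) is at least

$$
2n\|\mathbf u\|^2-2\mathbf u^T(P-\mathbf 1\mathbf 1^T)\mathbf u-2(\alpha-1)\|\mathbf u\|^2 .
$$

Let $p_0=\alpha e^{-4\bar r^2}<1$. The matrix $P-p_0\mathbf 1\mathbf 1^T$ is nonnegative with row sums $n(1-p_0)$, so $P-\mathbf 1\mathbf 1^T\preceq n(1-p_0)I$. The expression above is therefore at least $2(np_0-\alpha+1)\|\mathbf u\|^2$.

For large $n$ this form is positive definite, and it remains so for small $a$. By the second-order sufficient condition, $W$ is a strict local minimizer with $n+1$ clusters, while the data stay in a disc of radius $\bar r$.

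## 5 CONCLUSION

We showed that the simplicial constraint limits the number of clusters in SymNMF without any penalty, and that the unit-diagonal Gaussian kernel is exactly the borderline case. At this normalization the mass of every local minimizer concentrates on boundedly many clusters. After multiplying the kernel by any constant greater than one, all but boundedly many columns of every global minimizer are zero.

The linear bound on $\kappa_\varepsilon$ for global minimizers is optimal in $B$, but we have no matching lower bound for the two estimates $(2B)^{O(B)}$. *Can they be improved to $O(B)$?* Our counterexample at $\alpha=1$ also uses two dimensions. *Is the exact number of clusters of a global minimizer bounded on an interval?*

## A MISSING PROOFS

**Proof of Lemma 1.** Sorted columns satisfy $m_h\le n/h$, so

$$
\Bigl\|\sum_{h>J}\mathbf v_h\mathbf v_h^T\Bigr\|\le\sum_{h>J}m_h^2\le n^2/J .
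$$

A diagonal argument gives a subsequence along which every column converges. The limit is feasible, and the uniform tail bound shows that the objective converges to its value at the limit.

Now let $\alpha\ge1$. If row $i$ sums to $1-s$ with $s>0$, then $R_{ii}\ge1-(1-s)^2\ge s^2$. Adding the column $s\mathbf e_i$ then strictly lowers the objective, which proves property 1.

Mass at a positive entry can be moved to any other column or discarded. The first-order conditions for these two moves are property 2.

Properties 1 and 2 give

$$
\sum_h(W_{ih}-W_{jh})\bigl((R\mathbf v_h)_i-(R\mathbf v_h)_j\bigr)\ge0 .
$$

If rows $i$ and $j$ of $P$ are equal, the left side is $-\|W(\mathbf w_i-\mathbf w_j)\|^2$, so $W(\mathbf w_i-\mathbf w_j)=0$. Coordinates $i$ and $j$ of this vector differ by $\|\mathbf w_i-\mathbf w_j\|^2$, which proves property 3. ∎

**Proof of Lemma 2.** We always have $0\le(VV^T)_{ij}\le s_is_j$. The unique point of this interval closest to $S_{ij}$ is $s_is_j$ within groups and $0$ between groups. The stated $V$ attains all these values at once, so every minimizer does. The diagonal equalities force each row to have a single nonzero entry. The other equalities force two rows to share a column exactly when they are in the same group. ∎

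**Proof of Lemma 3.** Let $G_+=\{1,2\}$ and $G_-=\{3,4\}$. The vectors $\mathbf y_j$ sum to zero, and their Gram matrix is

$$
\begin{pmatrix}34&11&-16&-29\\11&25&-29&-7\\-16&-29&34&11\\-29&-7&11&25\end{pmatrix}.
$$

Its entries are positive within groups and negative between groups, and their squares sum to $8020$. Also

$$
\sum_{j\in G_\pm}\|\mathbf y_j\|^2=59,\qquad \nu_\pm:=\sum_{j\in G_\pm}\|\mathbf y_j\|^2\mathbf y_j=(\pm270,27).
$$

*The large cluster.* The single column $\mathbf 1$ has residual $O(t)$, so every minimizer has $WW^T=\mathbf 1\mathbf 1^T+O(t)$. The largest entry of row $i$ is at least $\|\mathbf w_i\|^2=1-O(t)$. These entries lie in one column, since otherwise some $\mathbf w_i^T\mathbf w_j$ would be $O(t)$.

Write this column as $\mathbf b=\mathbf 1-t\mathbf s$ with $\mathbf s=O(1)$. The other columns form a matrix $V$ with row sums $t\mathbf s$. Put $\rho_i=s_i-\|\mathbf y_i\|^2$. Both $P^0-\mathbf b\mathbf b^T$ and $R$ have entries

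$$
t\,(\rho_i+\rho_j+2\mathbf y_i^T\mathbf y_j)+O(t^2). \tag{13}
$$

Since $\sum_j\mathbf y_j=0$,

$$
\|R\|^2/t^2=\sum_{i,j}(\rho_i+\rho_j)^2+4\cdot8020+O(t). \tag{14}
$$

Comparison with a feasible point that has $\rho=0$ shows that $\rho\to0$ as $t\to0$.

*The small clusters.* By (13) and the signs of the Gram matrix, Lemma 2 applies to $V$ with row sums $t\mathbf s$. So $V$ has exactly two nonzero columns $\mathbf u_\pm$, the restrictions of $t\mathbf s$ to $G_\pm$.

With this $V$, the left side of (14) is a quartic polynomial in $\rho$. Its coefficients converge to those of the strongly convex quadratic on the right. For small $t$ it is therefore strictly convex on $\|\rho\|\le1$, which proves uniqueness.

*The multipliers.* For $i\in G_\pm$, Lemma 1 gives $\lambda_i=(R\mathbf b)_i=(R\mathbf u_\pm)_i=O(t^2)$. Substituting (13) into $R\mathbf b$ gives $4\rho_i+\sum_j\rho_j=O(t)$, so $\rho=O(t)$. Hence

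$$
\lambda_i=2t^2\,\mathbf y_i^T\nu_\pm+O(t^3).
$$

In each group the two values of $\mathbf y_i^T\nu_\pm$ are $1431$ and $999$. So all multipliers are positive, and $\mathbf b^TR\mathbf b=9720t^2+O(t^3)$.

*The expansions.* We compute $\mathbf b^TP^0\mathbf b$ in two ways. From $P^0=R+\mathbf b\mathbf b^T+\mathbf u_+\mathbf u_+^T+\mathbf u_-\mathbf u_-^T$,

$$
\mathbf b^TP^0\mathbf b=\|\mathbf b\|^4+(9720+2\cdot59^2)\,t^2+O(t^3).
$$

Next, let $\mathbf p=\mathbf p(0)$, so that $P^0_{ij}=p_ip_j\exp(2t\,\mathbf y_i^T\mathbf y_j)$. Expanding the exponential and using $\sum_jb_jp_j\mathbf y_j=O(t)$,

$$
\mathbf b^TP^0\mathbf b=(\mathbf b^T\mathbf p)^2+2\cdot8020\,t^2+O(t^3).
$$

Thus $(\mathbf b^T\mathbf p)^2-\|\mathbf b\|^4=642t^2+O(t^3)$. Dividing by $\mathbf b^T\mathbf p+\|\mathbf b\|^2=8+O(t)$ gives

$$
\mathbf b^T(\mathbf p-\mathbf b)=\tfrac{321}{4}t^2+O(t^3).
$$

Finally,

$$
p(\xi)_j=p_j\bigl(1+2t^{3/2}\,\xi^T\mathbf y_j-t^2\|\xi\|^2+O(t^3)\bigr).
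$$

Taking the inner product with $\mathbf b$, and again using $\sum_jb_jp_j\mathbf y_j=O(t)$, gives the first line of (10). Since $\rho=O(t)$, we have $\mathbf p-\mathbf b=O(t^2)$. Therefore $\mathbf u_\pm^T(\mathbf p(\xi)-\mathbf b)=2t^{5/2}\xi^T\nu_\pm+O(t^3)$, which is the second line. ∎
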